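# Exploring Strongly Connected Directed Graphs with Entry Ports and No Pebble

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that cannot mark vertices needs exponentially many moves to explore some unlabeled directed graphs, if it sees only the numbers of the outgoing edges. Bender, Fernández, Ron, Sahai and Vadhan overcame this barrier with movable pebbles. The usual model for undirected graphs gives the robot one more observation: the number of the port through which it *enters* a vertex. We show that this observation removes the barrier for directed graphs, although the robot still cannot walk backward.

Let the graph be strongly connected, with $n$ vertices, known outdegree $d$, and visible entry ports.

1. A deterministic robot with no pebble traverses every edge within $n^{3+o(1)}d^2\log(2d)$ moves.
2. If one vertex carries an immovable pebble, the robot outputs an exact map and halts within the same bound, with no information about $n$.
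3. Every deterministic robot needs $\Omega(n^3d^2)$ moves for either task when $d\ge2$.

The deterministic algorithms use exponential computation. We also give randomized algorithms for which both the number of moves and the computation are polynomial.

## 1 Introduction

Undirected and directed graphs with anonymous vertices have been explored by very different methods. In an undirected graph, a polynomially long walk visits everything without leaving any mark [1, 11, 16]. Such walks underlie many algorithms for map construction and rendezvous [8, 15]. A directed graph can contain a combination lock, which defeats every short walk that receives no feedback. Efficient algorithms for general directed graphs have therefore used a second robot [4] or movable pebbles [3]. Bender et al. [3] showed that one pebble and $O(\hat n^2n^6d^2)$ moves suffice when a bound $\hat n\ge n$ is known. Without such a bound, polynomial time takes $\Theta(\log\log n)$ pebbles.

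The two lines of work also differ in what the robot senses. In the standard undirected model, each edge is numbered at both ends, and the robot reads the entry number when it arrives [15]. In [3, 4], an edge is numbered only at its tail. Bender et al. leave out even the indegrees, on the grounds that seeing them could only help.

We ask how much information about incoming edges helps. Indegrees turn out to leave exploration exponentially hard. Entry numbers make marking unnecessary.

**The problem.** Let $G$ be a strongly connected directed graph on $n$ anonymous vertices. Loops and parallel edges are allowed. The edges leaving each vertex have *exit ports* $1,\dots,d$, and the robot knows $d$. The edges entering a vertex $v$ have *entry ports* $1,\dots,\mathrm{indeg}(v)$. An adversary chooses both numberings and the starting vertex.

In one move, the robot chooses an exit port, crosses that edge, and reads its entry port. It has no reset and no teacher, and it never crosses an edge backward. As in [3], the main cost is the number of moves. We write $T(n,d)$ for a bound of the form

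$$T(n,d)=n^3d^2\log(nd)\cdot 2^{O(\sqrt{\log n\,\log\log n})}.$$

Our results are as follows.

- A deterministic robot with no pebble and no knowledge of $n$ traverses every edge within $T(n,d)$ moves. Given $\hat n\ge n$, it halts within $T(\hat n,d)$ moves and outputs the *quotient* of $G$, which records everything that a robot without marks can observe (Theorem 1).
- Given $\hat n\ge n$, a randomized robot explores $G$ and finds the quotient with high probability, using polynomial computation and a larger polynomial number of moves (Theorem 2).
- With one pebble that is never moved, a deterministic robot maps $G$ exactly and halts within $T(n,d)$ moves, without any bound on $n$ (Theorem 3).
- For $d\ge2$, each of these tasks takes $\Omega(n^3d^2)$ moves deterministically (Theorem 4). Hence Theorems 1 and 3 are optimal up to a factor $n^{o(1)}\log d$.
- If the robot may confuse a single pair of entering edges at each vertex, exploration without marks is again exponential, even with visible indegrees (Theorem 5).

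The deterministic robots choose their moves by exhaustive search. All our upper bounds use the entry information, so they do not improve the one-pebble bound in the model of [3].

**Intuition.** A small graph can absorb exponentially many wrong combinations only by merging them. Entry ports expose every merge: two walks that take the same exits, read the same entries, and end at the same vertex must have begun at the same vertex.

This does not yet give an algorithm. The robot does not know which observations indicate a wrong guess, and all vertices may use the same few entry numbers. A random walk may still need exponential time to cover the graph.

**Laps.** Suppose the robot has a candidate map that predicts entry ports. A *lap* is a short closed walk in this map. Restricted to the vertices of $G$ at which its prediction comes true, a lap acts injectively. A sequence of random laps therefore behaves like a random walk on an Eulerian graph, up to the first wrong prediction. Such a walk cannot stay confined for long. So the robot can refute a wrong map in polynomial time, without a teacher.

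**Splitting hypotheses.** The deterministic robot keeps every hypothesis consistent with what it has seen. The main technical result, Lemma 5, gives a walk of length $n^{2+o(1)}d$ that eliminates an $n^{-o(1)}$ fraction of them, whatever the outcome.

If no such walk existed, the hypotheses would have a majority opinion on every short walk. We show that this opinion is described by a small map, and that laps in this map refute it. The difficulty is that the majority opinion need not be the behavior of any one hypothesis. We control its complexity by an induction on the size of the set being split.

**Related work.** Aleliunas et al. [1] proved that $d$-regular undirected graphs have universal traversal sequences of length $O(n^3d^2\log n)$. Theorem 1 reaches almost the same bound for all strongly connected directed graphs with entry ports, by an adaptive strategy. Koucký [11] introduced exploration sequences that use entry ports, and Reingold [16] constructed them explicitly. Reingold, Trevisan and Vadhan [17] treated consistently labeled regular directed graphs. Chalopin, Das and Kosowski [8] gave polynomial algorithms for finding the quotient, and for mapping with a fixed marker, in undirected graphs. See [10] for an overview of exploration with pebbles.

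The closest algorithms come from automata learning. Rivest and Schapire [18] learn any strongly connected automaton without a reset, using a teacher who supplies counterexamples. For permutation automata they replace the teacher by random walks. Ron and Rubinfeld [19] need no teacher, and their running time is polynomial in the cover time. Dean et al. [9] assume that a distinguishing sequence is supplied. Our graphs can have exponential cover time, and the robot is given neither a teacher nor a distinguishing sequence. We know of no earlier polynomial bound for exploring general directed graphs with entry ports and no marks.

Several of our tools are borrowed.

- Lemma 1 is a standard fact about graph coverings (see [6]).
- Lemma 3 is a version, for killed walks, of known estimates for Eulerian graphs (see [5]).
- Lemma 4 is Angluin's observation table [2], with suffixes handled as in [13].
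- Eliminating hypotheses follows the halving method [12].
- Section 3.5 adapts the homing-sequence scheme of [18], with laps in place of the teacher.
- Theorem 4 combines the two-sheet argument of Borodin, Ruzzo and Tompa [7] with a long one-way path.

**Applications.** The upper bounds need only that edges with the same head and the same exit port look different. They therefore cover permutation automata. They also cover graphs with visible vertex colors in which the in-neighbors of each vertex have distinct colors. Corollary 6 gives a consequence for rendezvous in one-way networks.

## 2 Preliminaries

A *labeled graph* $H$ has a finite vertex set $V(H)$. For each vertex $v$ and port $\sigma\in\{1,\dots,d\}$, it has an edge from $v$ to a vertex $v\sigma$, carrying a label $\lambda(v,\sigma)$. The robot sees the label when it crosses the edge.

A *word* is a finite sequence of ports, and $\varepsilon$ is the empty word. Following a word $w$ from $v$ leads to a vertex $vw$. The sequence of labels seen on the way is the *trace* $\mathrm{tr}_H(v,w)$.

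**Definition 1.** A labeled graph is *reversible* if $v\sigma=v'\sigma$ and $\lambda(v,\sigma)=\lambda(v',\sigma)$ together imply $v=v'$.

Labeling each edge by its entry port makes any directed graph reversible. Smaller visible outdegrees can be accommodated by simulating the missing ports as loops with a reserved label. Induction on $|w|$ gives the following.

**Observation 1.** *In a reversible graph, the map $v\mapsto vw$ is injective on any set of vertices that have the same trace on $w$.*

Two vertices, possibly in different labeled graphs, are *equivalent*, written $v\sim v'$, if they have the same trace on every word. A labeled graph is *reduced* if no two of its vertices are equivalent. Its *quotient* is the reduced graph obtained by identifying equivalent vertices. A robot without marks makes the same observations in a graph and in its quotient.

We use two classical facts of Moore [14].

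- **(M1)** If $H$ and $H'$ are reduced and strongly connected, and $v\in V(H)$ is equivalent to $v'\in V(H')$, then an isomorphism preserving ports and labels maps $H$ to $H'$ and $v$ to $v'$.
- **(M2)** Two inequivalent vertices, in graphs with at most $N$ vertices each, have different traces on some word of length less than $2N$.

**Lemma 1.** *Let $G$ be strongly connected and reversible.*

*(a) Its quotient is strongly connected and reversible.*

*(b) If some label occurs in $G$, and all edges carrying it have the same head, then $G$ is reduced.*

**Proof.** (a) Strong connectivity is inherited. Each port maps each equivalence class injectively into a class. By strong connectivity all classes have the same size, so these maps are bijections. Suppose that $\sigma$ mapped two different classes to one class, with the same label. A vertex of that class would then have a $\sigma$-predecessor in each, contradicting reversibility.

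(b) Let $v\sim v'$. Choose a word $w$ whose trace from $v$ ends with the given label. Its trace from $v'$ is the same, so $vw=v'w$. Observation 1 gives $v=v'$. ∎

In Sections 3 and 4, $G$ is any strongly connected reversible graph with $n$ vertices.

## 3 Learning without a Pebble

Section 3.1 shows how to test a candidate map, and Section 3.2 shows how to build one. Section 3.3 combines the two to split sets of hypotheses. The deterministic algorithm follows in Section 3.4. Section 3.5 gives the randomized algorithm, which does not depend on Section 3.3.

### 3.1 Testing a Map with Laps

Let $B$ be a strongly connected labeled graph with $b$ vertices and a root $q$. We do not assume that $B$ is reversible.

Fix a shortest-path tree out of $q$, and let $\alpha_p$ be the word leading from $q$ to $p$ in this tree. Let $\beta_p$ be a shortest word leading from $p$ to $q$. In particular, $\alpha_q=\beta_q=\varepsilon$. The *lap* of the edge $(p,\sigma)$ is the word

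$$\alpha_p\,\sigma\,\beta_{p\sigma}.$$

There are $r=bd$ laps, counted with multiplicity. Each has length less than $2b$ and leads from $q$ to $q$.

Let $H$ be a reversible graph. A vertex $y$ of $H$ *passes* a lap $\ell$ if $\mathrm{tr}_H(y,\ell)=\mathrm{tr}_B(q,\ell)$. By Observation 1, the map $y\mapsto y\ell$ is injective on the vertices that pass $\ell$.

**Lemma 2.** *Let $Y\subseteq V(H)$. Suppose that every $y\in Y$ passes every lap $\ell$, and that $y\ell\in Y$. Then every vertex of $Y$ is equivalent to $q$.*

**Proof.** For $p\in V(B)$, define

$$Y_p=Y\alpha_p,\qquad Y'_p=\{x:\ \mathrm{tr}_H(x,\beta_p)=\mathrm{tr}_B(p,\beta_p),\ x\beta_p\in Y\}.$$

Observation 1 gives $|Y'_p|\le|Y|$.

Consider the lap of an edge $(p,\sigma)$. All of $Y$ passes it, so every vertex of $Y_p$ has the label $\lambda_B(p,\sigma)$ on port $\sigma$. For the same reason, $|Y_p\sigma|=|Y|$ and $Y_p\sigma\subseteq Y'_{p\sigma}$. Comparing sizes gives $Y_p\sigma=Y'_{p\sigma}$.

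Apply this to the tree edge entering a vertex $p\ne q$ to get $Y_p=Y'_p$. Also $Y_q=Y=Y'_q$. Hence $Y_p\sigma=Y_{p\sigma}$ for every edge of $B$. By induction on the length of a word, every vertex of $Y_p$ has the same traces as $p$. ∎

The *lap walk* from $y_0\in V(H)$ repeatedly chooses one of the $r$ laps uniformly and independently. If the current vertex $y$ passes the chosen lap $\ell$, the walk moves to $y\ell$. Otherwise it dies.

Form an undirected graph on $V(H)$ by joining $y$ to $y\ell$ whenever $y$ passes $\ell$. Call a vertex *doomed* if its component contains a vertex that fails some lap. By Lemma 2, a vertex that is not doomed is equivalent to $q$. A lap walk stays in one component as long as it lives.

**Lemma 3.** *Let $y_0$ be doomed and let $t\ge1$. For every vertex $y$, the expected number of times $i\in\{0,\dots,t-1\}$ at which the lap walk from $y_0$ is alive and at $y$ is at most $4\sqrt{rt}$.*

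**Proof.** Call this expectation $g(y)$, and let $\gamma=\max_y g(y)\ge1$. Let $P$ be the transition matrix of the walk on $V(H)$. Each lap is injective where it is passed, so every column of $P$ sums to at most 1. We have

$$\sum_y g(y)\le t,\qquad g(y')\le \mathbf 1[y'=y_0]+\sum_y g(y)P(y,y').$$

Multiply the second inequality by $g(y')$ and sum over $y'$:

$$\sum_y g(y)^2-\sum_{y,y'}g(y)P(y,y')g(y')\le g(y_0)\le\gamma .$$

Add a vertex $\dagger$ with $g(\dagger)=0$. Put $y\circ\ell=y\ell$ if $y$ passes $\ell$, and $y\circ\ell=\dagger$ otherwise. Expanding the squares and using the column sums gives

$$\frac1r\sum_{y,\ell}\bigl(g(y)-g(y\circ\ell)\bigr)^2\le 2\sum_y g(y)^2-2\sum_{y,y'}g(y)P(y,y')g(y')\le2\gamma. \tag{1}$$

A vertex at which $g=\gamma$ lies in the component of $y_0$. It is therefore joined to $\dagger$ by a simple undirected path whose edges have the form $\{y,y\circ\ell\}$. Follow this path to the first vertex with $g\le\gamma/2$.

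At most $2t/\gamma$ vertices have $g>\gamma/2$, so this segment has at most $2t/\gamma$ edges. By the Cauchy–Schwarz inequality, the squared differences along it sum to at least

$$\frac{(\gamma/2)^2}{2t/\gamma}=\frac{\gamma^3}{8t}.$$

By (1), $\gamma^3/(8t)\le2r\gamma$. Thus $\gamma\le4\sqrt{rt}$. ∎

### 3.2 Building a Map from Predictions

A *prediction* is a function $f$ on a prefix-closed set of words. It assigns to each word a label sequence of the same length, in such a way that $f(u)$ is a prefix of $f(uz)$. We write $f(u;z)$ for the last $|z|$ labels of $f(uz)$. A prediction need not describe any small graph.

Let $E$ be a suffix-closed set of words that contains $\varepsilon$ and all single ports. Words $u,u'$ are *separated* if $f(u;z)\ne f(u';z)$ for some $z\in E$.

A nonempty, finite, prefix-closed set $S$ of pairwise separated words is *complete* if:

- $f(u\sigma z)$ is defined for every $u\in S$, port $\sigma$ and $z\in E$; and
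- for every $u\in S$ and port $\sigma$, some $u'\in S$ is not separated from $u\sigma$.

This $u'$ is unique. A complete set defines a labeled graph $B(S)$ with a vertex $[u]$ for each $u\in S$. Port $\sigma$ leads from $[u]$ to $[u']$ and has label $f(u;\sigma)$.

**Lemma 4.** *If $S$ is complete, then $\mathrm{tr}_{B(S)}([u],z)=f(u;z)$ for all $u\in S$ and $z\in E$.*

**Proof.** Use induction on $|z|$, the case $z=\varepsilon$ being trivial. Let $z=\sigma z'$, and let $\sigma$ lead from $[u]$ to $[u']$. Since $z'\in E$, the trace is

$$f(u;\sigma)\,f(u';z')=f(u;\sigma)\,f(u\sigma;z')=f(u;z).\qquad∎$$

### 3.3 Splitting a Set of Hypotheses

Fix integers $N\ge4$ and $K\ge2$. Let $\Omega$ be the vertex set of a disjoint union of $M$ reversible graphs, each with at most $N$ vertices. The union is itself reversible. Assume that every equivalence class in $\Omega$ has at most $M/4$ members.

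A word $w$ *$c$-splits* a set $X\subseteq\Omega$ if no trace on $w$ is shared by more than $(1-c)|X|$ members of $X$. Define

$$c_j=\frac1{8K(8\ln N)^j},\qquad L_j=600\,jK^2N^2d .$$

We want to split sets of size $M$. The proof works down from larger sets, using the words that split them to classify the positions of a smaller set.

**Lemma 5.** *Let $j\ge0$. Every $X\subseteq\Omega$ with $|X|\ge M$ and $|X|>NM/K^j$ is $c_j$-split by a word of length at most $L_j$.*

**Proof.** For $j=0$ there is no such set. Assume the statement for $j$. Let $X$ have size $k$, where $k\ge M$ and $k>NM/K^{j+1}$. Put $c=c_{j+1}$, and suppose that no word of length at most $L_{j+1}$ $c$-splits $X$.

*Step 1: Partition $\Omega$ into cells.* The induction hypothesis applies to every set with at least $Kk$ elements. Build a tree of subsets with root $\Omega$. At each node with at least $Kk$ elements, choose a word of length at most $L_j$ that $c_j$-splits it. The children of the node are its nonempty classes of equal trace on that word.

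Call the leaves *cells*. They partition $\Omega$, and each has fewer than $Kk$ elements.

Let $D=\lceil(\ln N)/c_j\rceil$. A node at depth $D$ has at most $e^{-c_jD}NM\le M$ elements, so the tree has depth at most $D$. Since $(\ln N)/c_j\ge2$,

$$c(D+1)\le\frac{c_j}{8\ln N}\cdot\frac{2\ln N}{c_j}=\frac14 .$$

*Step 2: Follow the majority.* For each word $w$ with $|w|\le L_{j+1}$, some trace $f(w)$ is shared by all but fewer than $ck$ members of $X$. As $c<1/2$, this trace is unique, and $f$ is a prediction.

To each word $u$ with $|u|\le L_{j+1}-L_j$ we assign a cell $Z(u)$ by descending the tree. At a node whose chosen word is $z$, go to the child with trace $f(u;z)$.

Suppose $x\in X$ agrees with $f$ on $u$ and on each word $uz$ used so far. Then $xu$ lies in the set reached. These conditions exclude at most $c(D+1)k\le k/4$ members of $X$. So the required child always exists, and

$$\bigl|\{x\in X:\ \mathrm{tr}(x,u)=f(u),\ xu\in Z(u)\}\bigr|\ge 3k/4. \tag{2}$$

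Note that $Z(u)$ depends only on the values $f(u;z)$ with $|z|\le L_j$.

*Step 3: The majority has a small map.* Put $R=3KN$. Let $E$ consist of all words of length at most $L_j+520K^2N^2d$. Then $f(uz)$ is defined whenever $|u|\le R$ and $z\in E$.

For $|u|\le R$, let $X_u$ be the image of the set in (2) under $x\mapsto xu$. Then $X_u\subseteq Z(u)$, and Observation 1 gives $|X_u|\ge3k/4$.

Suppose $z\in E$ separates $u$ and $u'$. On $z$, every vertex of $X_u\cap X_{u'}$ disagrees with $f(u;z)$ or with $f(u';z)$. Fewer than $ck$ vertices of $X_u$ do the former, and fewer than $ck$ vertices of $X_{u'}$ do the latter. Hence $|X_u\cap X_{u'}|\le2ck$.

If $2K$ pairwise separated words had the same cell, that cell would have at least

$$2K\cdot\frac{3k}4-\binom{2K}2\,2ck\ \ge\ \Bigl(\frac{3K}2-4K^2c\Bigr)k\ \ge\ Kk$$

elements, because $c\le1/(8K)$. This is impossible. Therefore:

$$\text{fewer than $2K$ pairwise separated words of length at most $R$ can share a cell.} \tag{3}$$

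Each cell of the form $Z(u)$ has at least $3M/4$ elements, so there are at most $4N/3$ such cells. By (3), any family of pairwise separated words of length at most $R$ has fewer than $8KN/3<R$ members.

Let $S$ be a maximal prefix-closed family of this kind. Its words have length less than $|S|<R$, so maximality implies that $S$ is complete. Let $B$ be a strongly connected component of $B(S)$ that no edge leaves. Let $b\le R$ be its number of vertices.

*Step 4: Choose a root with a small cell.* For $x\in X$ and a cell $Z$, let $n_Z(x)$ count the vertices of $Z$ that lie in the same one of the $M$ graphs as $x$. Thus $\sum_Z n_Z(x)\le N$.

By (3), the vertices of $B$ are assigned at least $b/(2K)$ different cells. Averaging over these cells, we find a vertex $q=[u]$ of $B$ whose cell $Z=Z(u)$ satisfies

$$\sum_{x\in X}n_Z(x)\le\frac{2KNk}{b}. \tag{4}$$

*Step 5: Refute the map.* Take the laps of $B$ with root $q$, and put

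$$t=\lfloor256K^2N^2d/b\rfloor+1 .$$

Let $w$ be any concatenation of fewer than $t$ laps. Then $|w|\le2bt\le520K^2N^2d$, so $wz\in E$ whenever $|z|\le L_j$. Since $w$ leads from $q$ to $q$ in $B$, Lemma 4 gives

$$f(u;w)=\mathrm{tr}_B(q,w),\qquad f(uw;z)=\mathrm{tr}_B(q,z)=f(u;z)\quad\text{for }|z|\le L_j .$$

Also $|uw|\le L_{j+1}-L_j$. Hence $Z(uw)$ is defined and equals $Z$.

Apply (2) to $uw$. For at least $3k/4$ members $x$ of $X$, we have $\mathrm{tr}(x,u)=f(u)$, and the lap walk from $xu$ survives the laps of $w$ and ends in $Z$.

Let

$$X'=\{x\in X:\ \mathrm{tr}(x,u)=f(u),\ xu\not\sim q\}.$$

The map $x\mapsto xu$ is injective on the vertices with trace $f(u)$, and at most $M/4\le k/4$ vertices of $\Omega$ are equivalent to $q$. So for every $w$, at least $k/2$ of the members just counted belong to $X'$.

Average over a random sequence of $i$ laps, and sum over $i=0,\dots,t-1$. The expected numbers of visits to $Z$, summed over the lap walks from the vertices $xu$ with $x\in X'$, total at least $tk/2$.

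All these starting vertices are doomed, and the walk from $xu$ can reach at most $n_Z(x)$ vertices of $Z$. Lemma 3 and (4) now give

$$\frac{tk}2\ \le\ \sum_{x\in X'}n_Z(x)\cdot4\sqrt{bdt}\ \le\ 8KNk\sqrt{dt/b}.$$

Thus $t\le256K^2N^2d/b$, contradicting the choice of $t$. ∎

We now fix

$$K=\Bigl\lceil\exp\sqrt{\ln N\cdot\ln(8\ln N)}\Bigr\rceil,\qquad J=\lfloor\ln N/\ln K\rfloor+1 .$$

Then $K^J>N$, so Lemma 5 with $j=J$ applies to every set of size $M$. Moreover $(8\ln N)^J\le8K\ln N$, which gives

$$L_J/c_J=O(K^4N^2d\log^2N)=N^2d\cdot2^{O(\sqrt{\log N\log\log N})}. \tag{5}$$

### 3.4 The Deterministic Algorithm

We may assume that the labels of $G$ lie in $\{1,\dots,nd\}$. Indeed, the robot can rename labels in order of first appearance, and its run is then a run on a fixed relabeled copy of $G$.

Given $N\ge4$, list one representative of each isomorphism type of strongly connected, reduced, reversible graph with at most $N$ vertices and labels in $\{0,1,\dots,Nd\}$. A *hypothesis* is a pair $(H,x)$, where $H$ is on the list and $x\in V(H)$ is the supposed current position. By (M1), different hypotheses have inequivalent positions.

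The robot keeps a set $\mathcal C$ of hypotheses. To *execute* a word $w$, it follows $w$, observes a trace $\tau$, and replaces $\mathcal C$ by

$$\{(H,xw):\ (H,x)\in\mathcal C,\ \mathrm{tr}_H(x,w)=\tau\}.$$

> **explore**$(N)$
>
> 1. Let $\mathcal C$ contain all hypotheses.
> 2. While $|\mathcal C|\ge4N$, execute the first word of length at most $L_J$ on which no trace is shared by more than $(1-c_J)|\mathcal C|$ hypotheses.
> 3. While $|\mathcal C|\ge2$, execute the first word of length less than $2N$ on which two hypotheses disagree.
> 4. Return the remaining hypothesis, if there is one.

**The words exist.** For Step 3 this is (M2). For Step 2, put $M=|\mathcal C|$ and form $\Omega$ from one copy of $H$ for each $(H,x)\in\mathcal C$.

By (M1), equivalent vertices of $\Omega$ lie in copies of the same $H$. There are at most $N$ such copies, and each is reduced. So every equivalence class has at most $N\le M/4$ members. Apply Lemma 5 to the set of the $M$ supposed positions.

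**The number of moves.** Initially $|\mathcal C|\le N^2\bigl(N(Nd+1)\bigr)^{Nd}$. Step 2 therefore executes $O(Nd\log(Nd)/c_J)$ words. Step 3 takes $O(N^2)$ moves. By (5), the total is at most $T(N,d)$. This bound holds even when $N<n$.

**Correctness.** Suppose $N\ge n$. By Lemma 1(a), the quotient of $G$ with the class of the robot's position is a hypothesis. It is never discarded, so it is returned.

Suppose also that some edge is never traversed. Change the label of that edge to $0$. The new graph is strongly connected and reversible, and its quotient is on the list. The run on it is identical, so the same output is also its quotient. But one quotient contains the label $0$ and the other does not. Hence every edge is traversed.

Without a size bound, the robot runs **explore**$(N)$ for $N=4,8,16,\dots$. The first run with $N\ge n$ traverses every edge, and the cost bounds grow geometrically. We have proved the following.

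**Theorem 1.** *Let $G$ be a strongly connected reversible graph with $n$ vertices and outdegree $d$, for example a strongly connected graph with visible entry ports. A deterministic robot with no pebble and unrestricted computation can do each of the following.*

*(a) Given $\hat n\ge n$, it halts within $T(\hat n,d)$ moves, having traversed every edge. It outputs the quotient of $G$ and its own position in the quotient.*

*(b) Given no bound on $n$, it traverses every edge within its first $T(n,d)$ moves.*

In (b) the robot does not halt. This is unavoidable, since uniformly labeled cycles of all lengths produce the same observations.

**Corollary 6.** *In such a graph, suppose that two synchronous robots start simultaneously, know $\hat n\ge n$, and have distinct $k$-bit names. They can meet deterministically, without marks, within $k\,T(\hat n,d)$ rounds.*

**Proof.** Divide time into blocks of $T(\hat n,d)$ rounds. In block $i$, a robot explores if bit $i$ of its name is 1, and waits otherwise. In some block, one robot explores while the other waits. ∎

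### 3.5 A Randomized Algorithm with Polynomial Computation

Let $N=\hat n\ge n$ and $0<\delta<1$. We follow the plan of Rivest and Schapire [18], and obtain counterexamples from laps.

**Rounds.** The robot maintains a tree, initially a single leaf. Each internal node holds a word, and its children are indexed by traces.

A round begins at the root, wherever the robot stands in $G$. At an internal node, the robot follows the word held there and passes to the child for the observed trace. It creates that child as a new leaf if necessary.

At a leaf, the robot performs one *experiment*: it follows a word and records the trace in that leaf's notebook. Suppose the new record disagrees with an earlier one on a common prefix $p$. Then the leaf becomes an internal node holding $p$, with two new leaves for the two traces on $p$. New leaves have empty notebooks.

Every leaf is reached from at least one starting vertex of $G$, and a starting vertex determines its leaf. So there are never more than $n$ leaves. Every internal node has at least two children. Hence fewer than $2n$ nodes are ever created, and the depth is less than $n$.

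**Experiments.** The notebook of a leaf defines a prediction $f$ on the prefixes of its recorded words. The leaf also stores sets $S$ and $E$ as in Section 3.2. Initially $S=\{\varepsilon\}$, and $E$ consists of $\varepsilon$ and the single ports.

The robot applies the first of the following rules that fits.

1. If $|S|=N+1$, repeat a uniformly random recorded word.
2. If $f(u\sigma z)$ is undefined for some $u\in S$, port $\sigma$ and $z\in E$, follow $u\sigma z$.
3. If some $u\sigma$ with $u\in S$ is separated from all of $S$, add it to $S$ and consult the rules again.
4. Otherwise $S$ is complete. Choose a strongly connected component $B$ of $B(S)$ that no edge leaves, and a root $q$ in it. Let $w$ be a shortest word from $[\varepsilon]$ to $q$, followed by
$$t^*=64N^3d\,\lceil\log_2(4N^2/\delta)\rceil$$
random laps. Follow $w$. If its trace is $\mathrm{tr}_{B(S)}([\varepsilon],w)$, halt and output the quotient of $B$ with the class of $q$. Otherwise add all suffixes of $w$ to $E$.

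**Running time.** Between two uses of Rule 4 at one leaf, $S$ must grow. Otherwise $B(S)$ would be unchanged, and Lemma 4 would say that it predicts the earlier word $w\in E$ correctly. So each leaf uses Rule 4 at most $N$ times.

These words have length at most $h=N+2Nt^*$. Thus $|E|\le d+1+Nh$. A notebook contains at most
$$Q=N+Nd(d+1+Nh)$$
distinct words, each of length at most $N+h$.

Suppose Rule 1 applies and the robot stands at $v$. Two of the $N+1$ words $u,u'\in S$ satisfy $vu=vu'$. Some $z$ separates them, so $v$ disagrees with $f(uz)$ or with $f(u'z)$. The experiment therefore turns the leaf into an internal node with probability at least $1/Q$.

With probability at least $1-\delta/2$, no leaf uses Rule 1 more than $\lceil Q\ln(4N/\delta)\rceil$ times. In that event the moves and the computation are bounded by a polynomial in $N$, $d$ and $\log(1/\delta)$. We stop the algorithm if it exceeds this bound.

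**Correctness.** Consider one use of Rule 4, and let $y_0$ be the vertex at which the laps begin.

If $y_0$ is not doomed, the robot ends at a vertex equivalent to $q$. Any output is then correct by (M1).

If $y_0$ is doomed, Lemma 3 bounds the probability of surviving $t$ laps by

$$\frac{N\cdot4\sqrt{rt}}{t}.$$

Since $r\le Nd$, this is at most $1/2$ for $t=64N^3d$. A surviving walk is still at a doomed vertex. It therefore survives all $t^*$ laps with probability at most $\delta/(4N^2)$.

Rule 4 is used at most $2N^2$ times in all, so a wrong output has probability at most $\delta/2$. The algorithm thus fails with probability at most $\delta$.

Finally, fix an edge $e$. A run that is correct on $G$ and misses $e$ is an incorrect run on the graph in which $e$ has a fresh label. Such runs have probability at most $\delta$. Replacing $\delta$ by $\delta/(Nd+1)$ and summing over the edges gives the following.

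**Theorem 2.** *Given $\hat n\ge n$ and $0<\delta<1$, a randomized robot with no pebble traverses every edge of a strongly connected reversible graph, and outputs its quotient and the current position in it, with probability at least $1-\delta$. Its moves and computation time are polynomial in $\hat n$, $d$ and $\log(1/\delta)$.*

## 4 Mapping with a Fixed Pebble and No Bound on n

Suppose that exactly one vertex $\rho$ carries a pebble, which the robot sees whenever it is there. For example, the robot can drop a pebble at its starting vertex and leave it. Without entry ports, mapping in polynomial time with no size bound requires $\Omega(\log\log n)$ movable pebbles [3].

**Theorem 3.** *Let $G$ be strongly connected and reversible, with one fixed pebble. A deterministic robot with unrestricted computation and no bound on $n$ halts within $T(n,d)$ moves and outputs an isomorphic copy of $G$ together with its position. A randomized robot does the same, without error, with expected moves and computation polynomial in $n$ and $d$.*

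**Proof.** Include in the label of each edge whether its head is $\rho$. The graph remains reversible, and it is reduced by Lemma 1(b).

For $N=4,8,16,\dots$, run **explore**$(N)$. If it returns a hypothesis $(B,x)$, test it as follows.

1. Follow a word of length at most $N^2$ that visits every vertex of $B$ from $x$. Stop on seeing the pebble, and let $q$ be the corresponding vertex of $B$. Reject if the pebble is not seen.
2. Follow each lap of $B$ with root $q$ once. Accept if every lap has its predicted trace and ends at the pebble.

On acceptance, output $(B,q)$ and halt. The test costs $O(N^2d)$ moves.

If the test accepts, the set $Y=\{\rho\}$ satisfies Lemma 2, so $\rho\sim q$. Both $G$ and $B$ are reduced and strongly connected. By (M1), they are isomorphic, with $\rho$ corresponding to $q$. This argument does not assume $N\ge n$.

Once $N\ge n$, Theorem 1 supplies the correct map and position, and the test accepts. The bound on moves follows.

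For the randomized robot, use the algorithm of Theorem 2 with $\delta=2^{-N}$, stopped at its time bound. Any output is reduced and strongly connected and has at most $N$ vertices, so the same test applies. A stage with $N\ge n$ fails with probability at most $2^{-N}$. Each stage costs a polynomial in $N$ and $d$, so the expected total cost is polynomial in $n$ and $d$. ∎

## 5 Lower Bounds

The first bound shows that the deterministic algorithms are almost optimal. The second shows that a small violation of reversibility at each vertex restores exponential hardness.

**Theorem 4.** *Let $d\ge2$ and $n\ge10$. For every deterministic robot, there is a strongly connected graph with entry ports, outdegree $d$, and at most $n$ vertices on which the robot needs $\Omega(n^3d^2)$ moves to visit every vertex. This holds even if the robot is given $n$ and its starting vertex carries a fixed pebble. The same worst-case bound holds for outputting the graph, or its quotient, with the robot's position.*

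**Theorem 5.** *For every $k\ge2$, there is a family of strongly connected labeled graphs with $4k-1$ vertices and outdegree 2 that has the following properties. At each vertex, at most one pair of entering edges agrees in both exit port and label. On a uniformly random member, any randomized robot with no pebble visits all vertices within $t$ moves with probability at most $t2^{-k}$, even if it sees indegrees.*

**Proof (of Theorem 4).** Put $k=\lfloor(n-2)/4\rfloor$. Define a base graph $B$ on vertices $a_1,\dots,a_k,s_1,\dots,s_k$.

- All ports of $a_i$ lead to $a_{i+1}$ for $i<k$, and all ports of $a_k$ lead to $s_1$.
- Port 1 of $s_i$ leads to $s_{i+1}$ for $i<k$.
- The remaining $r=k(d-1)+1$ edges lead to $a_1$. Call them *return edges*.

Fix any entry ports for $B$.

For a vector $\theta\in\mathbb F_2^r$ indexed by the return edges, let $G_\theta$ have vertex set $V(B)\times\mathbb F_2$. Call the second coordinate the *sheet*. Each edge of $B$ has one copy leaving each sheet. A copy of a return edge $e$ adds $\theta_e$ to the sheet, and all other edges preserve it.

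Each vertex receives exactly one copy of each edge entering the corresponding vertex of $B$. So the copies can keep their entry ports. If $\theta\ne0$, then $G_\theta$ is strongly connected.

Attach a starting vertex $z_0$, with or without a pebble. Its port $\sigma$ leads to $(a_1,0)$ with entry port $r+\sigma$. We will add edges into $z_0$ shortly.

The robot's observations do not depend on $\theta$, so neither does its route in $B$. Each use of a return edge is preceded by at least $k$ other moves since the last such use. The first $kr(r-1)$ moves therefore contain fewer than $r(r-1)$ uses of return edges. Some return edge $e$ is used fewer than $r$ times.

The sheet just before each use of $e$ is a linear form in $\theta$. Fewer than $r$ homogeneous linear equations have a common nonzero solution. Choose $\theta\ne0$ so that every use of $e$ starts on sheet 0. The copy $e'$ of $e$ that leaves sheet 1 is then not traversed during these moves.

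Subdivide $e'$ with a new vertex $z$. Port 1 of $z$ leads to the old head of $e'$, with the old entry port. The other ports of $z$ lead to $z_0$. Number the edges entering $z$ and $z_0$ arbitrarily.

The resulting graph is strongly connected and has $4k+2\le n$ vertices. The robot does not visit $z$ during its first

$$kr(r-1)\ge k^3(d-1)^2=\Omega(n^3d^2)$$

moves.

Finally, interchange ports 1 and 2 at $z$. This does not affect those moves. Consider a word that leads from the robot's position to a first visit to $z$, and then continues with ports $2,1$. Its last entry port is $r+1$ in the original graph, and at most $d\le r$ in the modified one. So no output made during those moves is a correct map or quotient, with position, for both graphs. ∎

**Proof (of Theorem 5).** We use a two-track combination lock. Choose $\alpha\in\{1,2\}^k$ uniformly. The vertices are $a_0,\dots,a_k$, $b_1,\dots,b_k$ and $h_1,\dots,h_{2k-2}$. The following edges have label 1.

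- Port $\alpha_i$ of $a_{i-1}$ leads to $a_i$, and its other port leads to $b_i$.
- Both ports of $b_i$ lead to $b_{i+1}$ for $i<k$. Both ports of $b_k$ lead to $a_0$.
- Both ports of $a_k$ lead to $h_1$.

Port 1 leads along $h_1,\dots,h_{2k-2},a_0$. The port-2 edges of the vertices $h_i$ supply two additional edges into each of $a_2,\dots,a_k$. All edges leaving the vertices $h_i$ have distinct new labels.

The graph is strongly connected. The only violations of reversibility are one pair of edges entering each of $b_2,\dots,b_k$. For each $i\ge1$, the vertices $a_i$ and $b_i$ have equal indegree.

Until the robot leaves $a_k$, its observations are therefore independent of $\alpha$. Each departure from $a_0$ tests one combination, and at most $t$ combinations are tested in $t$ moves. For every fixing of its coins, the robot reaches $a_k$ for at most $t$ of the $2^k$ choices of $\alpha$. ∎

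## 6 Conclusions and Future Work

One-way edges alone do not force a robot to mark vertices. If the edges entering each vertex can be told apart, every strongly connected directed graph can be explored without marks in polynomially many moves. One fixed pebble then suffices to map it and halt. For each fixed outdegree $d\ge2$, the optimal deterministic number of moves for both tasks is $n^{3+o(1)}$.

**Future Research.** We have not obtained an algorithm that is both deterministic and polynomial in computation. Explicit traversal sequences for consistently labeled graphs [16, 17] are a natural replacement for random laps, but we do not know how to remove the random choice in Rule 1 of Section 3.5.

It also remains open whether the factor $2^{O(\sqrt{\log n\log\log n})}$ can be made polylogarithmic. Finally, Theorem 4 applies only to deterministic robots, and randomized robots may need substantially fewer than $n^3$ moves.
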